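# Exact Limits of the Structure Theory for Weighted Parametric Polymatroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two families of polymatroids, one shrinking and the other growing by strong maps. A theorem of Fujishige and Nagano expresses a maximum common subbase, for all parameters, as the minimum of a nonincreasing path and a nondecreasing path. We determine how far this extends to positive weights. For every finite set $D$ of weights we find the exact worst-case number of monotone paths of subbases needed to express optimal solutions by a max–min formula. We also find the exact number of peaks that a coordinate can be forced to have. For $D=\{1,\dots,W\}$ these numbers are $W$ on each side and $\lceil W/2\rceil$, whatever the size of the ground set. Unimodal solutions always exist if and only if $D$ is $\{c\}$ or $\{c,2c\}$. These lower bounds hold for bipartite matchings, and also for linearly parameterized polymatroids. For $n$ elements with a fixed number $d$ of distinct weights, the worst case of both numbers is $\Theta(n^{d-1})$.

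## 1 Introduction

Parametric polymatroid intersection is the setting of the theory of principal partitions (see [7]). Its optimal solutions can be chosen so that each coordinate first rises and then falls as the parameter grows. This paper asks how much of that structure remains when the elements have weights.

Nakamura [13] proved that a single pair of bases solves the linearly parameterized problem for every parameter. Iwata, Murota, and Shigeno [10] gave an algorithm for strong-map sequences. Fujishige and Nagano [8] extended Nakamura's theorem to such sequences. Their *basis-frames* generate a nonincreasing path of bases $r_\tau$ and a nondecreasing path of bases $s_\tau$ such that $r_\tau\wedge s_\tau$ is always optimal. A related line of work bounds the total number of changes in online matching and matroid intersection [2, 3]. All these results concern the unweighted problem.

With weights, Zadeh's networks [16] (see also [4]) show that an optimal flow may oscillate exponentially often as the supply grows. The costs in these networks grow exponentially, and the number of distinct costs is unbounded. They therefore do not settle what happens for a given set of weights, even for $\{1,2\}$ or $\{2,3\}$. We know of no earlier sharp bound for a nonconstant set of weights.

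We allow several monotone paths of subbases on each side, and look for optimal solutions of the form

$$x_\tau(v)=\max_{(i,j)\in J(v)}\min\{r^i_\tau(v),\,s^j_\tau(v)\}.\tag{1}$$

For a finite set $D$ of positive weights, let $R(D)$ be the smallest set that contains $0$ and is closed under the reflections $\theta\mapsto c-\theta$ with $c\in D$ and $\theta\le c$. We show that $|R(D)|-1$ paths on each side always suffice, and that fewer do not. Likewise, $\lfloor |R(D)|/2\rfloor$ is the exact worst-case number of peaks of a coordinate. Thus the unimodality obtained in [8] extends to the weights $\{c,2c\}$ and to no other nonconstant set. Basis-frames themselves fail for every nonconstant set, and we determine the exact fraction of the optimum that one pair of them can guarantee.

Section 2 collects facts on polymatroids. Section 3 defines the parametric problem and monotone representations. Section 4 states the results, gives the lower-bound examples, and proves the matching upper bound.

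## 2 Preliminaries

We refer to [7, 14] for the standard facts in this section.

### 2.1 Basic Definitions

Let $V$ be a nonempty set of $n$ elements. A *rank function* is a monotone submodular function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. Put

$$\mathbf P_+(f)=\{x\in\mathbb R^V_{\ge0}: x(X)\le f(X)\ (\forall X\subseteq V)\}.$$

Its points are called *subbases*. A set $X$ is *tight* for a subbase $x$ if $x(X)=f(X)$, and $x$ is a *base* if $V$ is tight. Tight sets are closed under union and intersection.

We write $f(X\mid A)=f(X\cup A)-f(A)$. A vector $x$ is *spanning* if $x(X)\ge f(X\mid V\setminus X)$ for all $X$. Every base is spanning. We denote characteristic vectors by $\chi_v$ and $\chi_X$, and the coordinatewise minimum and maximum by $\wedge$ and $\vee$. A vector $y$ is *between* $x$ and $z$ if $x\wedge z\le y\le x\vee z$.

**Lemma 1** *Let $f$ and all the vectors below be integral.*

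1. *If $y$ is a subbase, $y'$ is spanning, and $y\le y'$, then some integral base lies between them.*
2. *If $r,z$ are subbases and $r(v)<z(v)$, then either $r+\chi_v$ is a subbase, or $r+\chi_v-\chi_u$ is a subbase for some $u$ with $r(u)>z(u)$.*
3. *If $s$ is a base, $z$ is spanning, and $s(v)>z(v)$, then $s-\chi_v+\chi_u$ is a base for some $u$ with $s(u)<z(u)$.*

PROOF: For part 1, take a maximal integral subbase $b$ between $y$ and $y'$, and let $A$ be its largest tight set. Then $b(V)=f(A)+y'(V\setminus A)\ge f(V)$.

For part 2, suppose that $r+\chi_v$ is not a subbase. The smallest $r$-tight set $A$ containing $v$ satisfies $z(A)\le r(A)$, so it contains a suitable $u$.

For part 3, the largest $s$-tight set $A$ avoiding $v$ satisfies $z(V\setminus A)\ge s(V\setminus A)$, so $V\setminus A$ contains a suitable $u$. □

We write $f\to g$, and call this relation a *strong map*, if $f-g$ is a nondecreasing set function. Then every subbase of $g$ is a subbase of $f$, and every spanning vector of $f$ is spanning for $g$. Strong maps are preserved by restriction and contraction.

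**Lemma 2 (cf. Higgs [9])** *Let $f\to g$ be integral rank functions, and let $k=f(V)-g(V)$. Then $f_h=\min\{f,g+h\}$ $(h=0,\dots,k)$ are integral rank functions with $f=f_k\to\cdots\to f_0=g$ and $f_{h+1}(V)-f_h(V)=1$.*

PROOF: The minimum of two submodular functions with a monotone difference is submodular [12]. Moreover, $f_{h+1}-f_h$ is the indicator of the condition $f-g\ge h+1$, and so it is nondecreasing. □

### 2.2 The weighted intersection problem

Fix a positive vector $w\in\mathbb R^V$. For a pair $\Pi=(\rho,\sigma)$ of rank functions, consider

$$\max\{w\cdot x: x\in\mathbf P_+(\rho)\cap\mathbf P_+(\sigma)\}.\tag{2}$$

For $p\ge0$ we abbreviate $\{v:p(v)\ge\theta\}$ to $\{p\ge\theta\}$. The greedy algorithm gives

$$\hat f(p):=\max\{p\cdot x:x\in\mathbf P_+(f)\}=\int_0^\infty f(\{p\ge\theta\})\,d\theta.\tag{3}$$

The set $\mathbf F(f,p)$ of maximizers consists of the subbases for which every set $\{p\ge\theta\}$ with $\theta>0$ is tight.

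We call $\{p=\theta\}$ a *level* of $p$, and equip it with the rank function $X\mapsto f(X\mid\{p>\theta\})$, its *level minor*. A vector belongs to $\mathbf F(f,p)$ if and only if it restricts to a base of the level minor on each level with $\theta>0$, and to a subbase on the level $\theta=0$.

A *splitting* is a vector $p$ with $0\le p\le w$. We always write $q=w-p$, and use $q'$ and $q_t$ in the same way.

**Theorem 3 (Edmonds [5]; see also Frank [6] and [14, Chapter 46])** *The value of (2) is the minimum of $\hat\rho(p)+\hat\sigma(q)$ over all splittings. A vector $x$ and a splitting $p$ are both optimal if and only if $x\in\mathbf F(\rho,p)\cap\mathbf F(\sigma,q)$. If $\rho$ and $\sigma$ are integral, then $\mathbf P_+(\rho)\cap\mathbf P_+(\sigma)$ and its intersections with integral boxes are integral polytopes.*

## 3 The Weighted Parametric Intersection Problem

Write $(\rho,\sigma)\preceq(\rho',\sigma')$ if $\rho\to\rho'$ and $\sigma'\to\sigma$. A *system* consists of a positive weight vector $w$, a nonempty set $K\subseteq\mathbb R$, and pairs $\Pi_\tau=(\rho_\tau,\sigma_\tau)$ of rank functions for $\tau\in K$, such that $\Pi_\tau\preceq\Pi_{\tau'}$ whenever $\tau<\tau'$. It is *integral* if all the rank functions are integral; the weights may still be real. It is *continuous* if $K$ is an interval and the rank functions are continuous in $\tau$.

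An *optimal selection* assigns to each $\tau$ an optimal solution $x_\tau$ of (2) for $\Pi_\tau$. The following special cases will be used.

**Linear systems.** Here $\rho_\tau=\rho$ and $\sigma_\tau=\tau\sigma$ for $\tau\ge0$. The case $w=\mathbf 1$ is treated in [13].

**Matching systems.** Let $V$ be the edge set of a bipartite graph with sides $U_1$ and $U_2$, and let $K$ be finite. At each time some nodes are *present*. Nodes of $U_1$ may only leave, and nodes of $U_2$ may only arrive. Let $\rho_\tau(X)$ and $\sigma_\tau(X)$ count the present nodes of $U_1$ and $U_2$, respectively, that meet $X$. The optimal solutions are the convex combinations of maximum-weight matchings on the present nodes.

**Unweighted systems.** A *basis-frame* is a probability distribution on total orders of $V$. From any rank function it generates the expectation of the greedy bases for these orders.

**Theorem 4 (Fujishige and Nagano [8])** *For every continuous system with $w=\mathbf 1$ there are two basis-frames, each using at most $n$ orders, with the following property. If $r_\tau$ and $s_\tau$ are the bases they generate from $\rho_\tau$ and $\sigma_\tau$, then $r_\tau\wedge s_\tau$ is an optimal selection. Moreover, $r_\tau$ is nonincreasing and $s_\tau$ is nondecreasing in $\tau$.*

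This statement does not extend literally to weights. Take $V=\{1,2\}$, $w(1)>w(2)$, and $\rho_\tau(X)=\min\{|X|,1\}$. For $0\le\tau\le1$ let $\sigma_\tau$ be the modular function given by $(\tau,1)$. The unique optimum is $(\tau,1-\tau)$. However, every basis-frame generates a constant second coordinate from both $\rho_\tau$ and $\sigma_\tau$. Hence no fixed coordinatewise formula in any number of basis-frames gives the optimum.

We therefore admit arbitrary monotone paths of subbases. A *monotone representation of order $m$* consists of

- nonincreasing paths $r^i_\tau\in\mathbf P_+(\rho_\tau)$ for $i=1,\dots,m$,
- nondecreasing paths $s^j_\tau\in\mathbf P_+(\sigma_\tau)$ for $j=1,\dots,m$,
- nonempty sets $J(v)\subseteq\{1,\dots,m\}^2$ for $v\in V$,

such that (1) is an optimal selection. Theorem 4 gives one of order $1$.

A function $\varphi:K\to\mathbb R$ has *at least $k$ peaks* if there are $\tau_1<\cdots<\tau_{2k-1}$ with

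$$\varphi(\tau_1)>\varphi(\tau_2)<\varphi(\tau_3)>\cdots<\varphi(\tau_{2k-1}).$$

It is *unimodal* if it does not have two peaks.

**Lemma 5** *In a monotone representation of order $m$, the function $x_\tau(v)$ has at most $\min\{m,|J(v)|\}$ peaks.*

PROOF: A minimum $g$ of a nonincreasing and a nondecreasing function satisfies $g(\tau')\ge\min\{g(\tau),g(\tau'')\}$ for $\tau<\tau'<\tau''$. Suppose that a maximum $\varphi$ of $k$ such functions has $k+1$ peaks. Then one of these functions attains the maximum at two points $\tau_a<\tau_b$ with $a,b$ odd. Hence $\varphi(\tau_{a+1})$ and $\varphi(\tau_{b-1})$ are both at least $\min\{\varphi(\tau_a),\varphi(\tau_b)\}$, a contradiction.

Formula (1) is a maximum of $|J(v)|$ such functions. Grouping its terms by $i$ makes it a maximum of at most $m$ of them. □

## 4 Limits of the Structure Theorem

### 4.1 Main Results

Let $D$ be a finite nonempty set of positive reals, and let $R(D)\subseteq[0,\max D]$ be as in Section 1. Define the possibly infinite numbers

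$$\mu(D)=|R(D)|-1,\qquad \mu_D(c)=|R(D)\cap(0,c]|\quad(c\in D).$$

**Theorem 6**

(a) *Every system with weights in $D$ has a monotone representation of order at most $\mu(D)$ with $|J(v)|\le\lceil\mu_D(w(v))/2\rceil$ for all $v$. Its paths can be chosen integral if the system is integral, and continuous if the system is continuous.*

(b) *For every positive integer $m\le\mu(D)$, some system with weights in $D$ has no monotone representation of order less than $m$.*

(c) *For every $c\in D$ and every positive integer $k\le\lceil\mu_D(c)/2\rceil$, some system with weights in $D$ has an element of weight $c$ whose coordinate has at least $k$ peaks in every optimal selection.*

*In (b) and (c) one can take a matching system on a forest. One can also take a linear system.*

**Corollary 7**

1. *For $D=\{1,\dots,W\}$, order $W$ and $\lceil w(v)/2\rceil$ peaks in each coordinate $v$ can always be achieved together. Neither bound can be lowered.*
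2. *Every system with weights in $D$ has an optimal selection with unimodal coordinates if and only if $D=\{c\}$ or $D=\{c,2c\}$ for some $c>0$.*

PROOF: We use Theorem 6 and Lemma 5. In part 1 we have $R(D)=\{0,\dots,W\}$. The property in part 2 is equivalent to $|R(D)|\le3$. Put $W=\max D$. Since $R(D)$ is invariant under $\theta\mapsto W-\theta$, this inequality forces $D\subseteq R(D)\subseteq\{0,W/2,W\}$. The converse is immediate. □

In particular, for matroids with positive integer weights, maximum-weight common independent sets can be chosen so that each element $v$ is used during at most $\lceil w(v)/2\rceil$ intervals of $K$.

Two further examples illustrate the formula. If $D=\{c-\delta,c\}$ with $0<\delta<c$, then $R(D)$ consists of the numbers $j\delta$ and $c-j\delta$ with $0\le j\le\lfloor c/\delta\rfloor$. Hence $\mu(D)=c/\delta$ if this is an integer, and $\mu(D)=2\lfloor c/\delta\rfloor+1$ otherwise. The required order thus tends to infinity as the two weights approach each other.

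If $D=\{1,\sqrt2,1+\sqrt2\}$, two reflections send $\theta$ to $\theta-1$ when $\theta\ge1$, and to $\theta+\sqrt2$ when $\theta<1$. This is an irrational rotation, so $\mu(D)=\infty$.

The next theorem gives the dependence on the size of the ground set.

**Theorem 8** *Every system with $n$ elements and at most $d$ distinct weights has a monotone representation of order at most $\min\{3^n,\,2(2n+1)^{d-1}\}$.*

*Conversely, let $d\ge2$ and let $m\ge3$ be odd. There is an integral system with $(6m-2)(d-1)+5$ elements and at most $d$ distinct weights in which one coordinate has at least $(m^{d-1}+1)/2$ peaks in every optimal selection.*

By Lemma 5, the worst-case order and the worst-case number of peaks are both $\Theta(n^{d-1})$ for fixed $d$, where the weights may depend on $n$. Taking $m=3$ shows that both are $2^{\Theta(n)}$ for unrestricted weights.

For basis-frames themselves, write $D=\{c_1<\cdots<c_d\}$ and $c_0=0$, and put

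$$h(D)=\sum_{i=1}^d\frac{c_i-c_{i-1}}{c_i}.$$

**Theorem 9** *Every continuous system with weights in $D$ has a pair of basis-frames such that $w\cdot(r_\tau\wedge s_\tau)$ is at least $1/h(D)$ times the optimum for all $\tau$. For no $D$ can this factor be increased.*

The constant $h(D)$ and the rank-one example below are known from the online booking problem of Ball and Queyranne [1].

PROOF: Apply Theorem 4 to the restriction of the system to $V_i=\{w\ge c_i\}$, and let $\nu_i(\tau)$ be its unweighted optimum. Append $V\setminus V_i$ to every order obtained. Mix the resulting $d$ pairs of frames with probabilities $\lambda_i=(c_i-c_{i-1})/(c_ih(D))$. Since bases are nonnegative and the minimum is concave,

$$w\cdot(r_\tau\wedge s_\tau)\ge\sum_i\lambda_ic_i\nu_i(\tau)=\frac1{h(D)}\sum_i(c_i-c_{i-1})\nu_i(\tau).$$

The last sum bounds the optimum, because $w\cdot x=\sum_i(c_i-c_{i-1})x(V_i)$.

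For sharpness, take $V=\{1,\dots,d\}$, $w(i)=c_i$, $K=[0,d]$, and $\rho_\tau(X)=\min\{|X|,1\}$. Let $\sigma_\tau$ be modular, with $\sigma_\tau(\{i\})=\min\{1,\max\{0,\tau-i+1\}\}$. A frame generates from $\rho_\tau$ a constant vector $r$ with $r(V)=1$. Achieving a factor $\gamma$ at $\tau=i$ means that $S_i:=\sum_{j\le i}c_jr(j)\ge\gamma c_i$. With $1/c_{d+1}=0$, we get

$$1=\sum_iS_i\Bigl(\frac1{c_i}-\frac1{c_{i+1}}\Bigr)\ge\gamma h(D).\qquad\square$$

### 4.2 Lower bounds

**Examples on forests**

Let $\theta\in R(D)$ be positive. There are weights $a_1,\dots,a_\ell\in D$ such that the numbers $\xi_0=0$ and $\xi_i=a_i-\xi_{i-1}$ are nonnegative and $\xi_\ell=\theta$. A *$\theta$-path* is a path $u_0u_1\cdots u_\ell$ in which $u_{i-1}u_i$ has weight $a_i$. We call $u_\ell$ its *root*, $u_{\ell-1}$ its *switch*, and $u_{\ell-1}u_\ell$ its *root edge*.

Let $M_i$ be the maximum weight of a matching on $u_0,\dots,u_i$, with $M_{-1}=M_0=0$. From $M_i=\max\{M_{i-1},M_{i-2}+a_i\}$ we get $M_i-M_{i-1}=\xi_i$ by induction. Thus access to the root increases the maximum weight on the path by $\theta$ if the switch is present, and by $0$ if it is absent. If several paths share a root, access to it increases their total by the largest of these amounts. We call this the *gain* at the root.

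In the two examples below, all nodes other than switches are always present.

PROOF OF THEOREM 6(b) FOR MATCHING SYSTEMS: Choose positive numbers $\theta_1<\cdots<\theta_m$ in $R(D)$, and let $K=\{1,\dots,m\}$. For each $i$, attach a $\theta_i$-path with root edge $e_i$ to a common root in $U_1$. Its switch lies in $U_2$ and is present for $\tau\ge i$.

At time $i$ every maximum-weight matching contains $e_i$. Hence a monotone representation has an index $j(i)$ with

$$r^{j(i)}_1(e_i)\ge r^{j(i)}_i(e_i)\ge x_i(e_i)>\tfrac12.$$

Since $\rho_1(\{e_1,\dots,e_m\})=1$, the indices $j(i)$ are distinct. □

PROOF OF THEOREM 6(c) FOR MATCHING SYSTEMS: As $2k\le\mu_D(c)+1$, we can choose $\theta_1<\cdots<\theta_{2k}$ in $R(D)\cap[0,c]$. Let $K=\{1,\dots,2k-1\}$. Take an edge $e=uu'$ of weight $c$ with $u\in U_1$ and $u'\in U_2$. Attach the following paths, omitting any whose value is $0$.

- For odd $i$, attach a $\theta_i$-path at $u$. Its switch lies in $U_2$ and is present for $\tau\ge i-1$.
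- For even $i$, attach a $(c-\theta_i)$-path at $u'$. Its switch lies in $U_1$ and is present for $\tau\le i$.

If $\tau$ is odd, the gains at $u$ and $u'$ add up to $\theta_\tau+c-\theta_{\tau+1}<c$. If $\tau$ is even, they add up to $\theta_{\tau+1}+c-\theta_\tau>c$. So every optimal selection has $x_\tau(e)=1$ for odd $\tau$ and $x_\tau(e)=0$ for even $\tau$. □

**Passing to linear systems**

PROOF OF THEOREM 6(b), (c) FOR LINEAR SYSTEMS: Put $W=\max D$. We first eliminate departures. Instead of letting a switch $y\in U_1$ leave, let a new node arrive in $U_2$, joined only to $y$ by an edge of weight $W$. From then on, the root edge at $y$ can be exchanged for the new edge without loss. The gains are therefore the same as before.

Now only arrivals occur. Let $t_y\ge1$ be the arrival time of $y\in U_2$, and let $E_y$ be its set of edges. Add an element $f_y$ of weight $W$ for each $y\in U_2$. For a large integer $H$, define two polymatroids by the following laminar constraints.

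- For $\rho$: the unit capacities at the nodes of $U_1$, and $x(f_y)\le H+t_y-1$.
- For $\sigma$: $x(E_y)\le1$ and $x(E_y)+x(f_y)\le H$.

Fix a time $t$ of the matching system, and consider $(\rho,\tau\sigma)$ at $\tau=1+t/H$. Optimizing over the variables $x(f_y)$ leaves, up to a constant, the objective

$$w\cdot x+W\sum_{y\in U_2}\min\{t_y-1,\;t-x(E_y)\}\tag{4}$$

on the old edges. The remaining constraints are $x\ge0$, the unit capacities on $U_1$, and $x(E_y)\le1+t/H$. As $H\to\infty$, every accumulation point of maximizers maximizes (4) over the matching polytope of the whole graph.

On that polytope, the contribution of $y$ to the second term of (4) is constant if $t\ge t_y$. Otherwise it is a constant minus $Wx(E_y)$. Thus edges at absent nodes have nonpositive net weight. Setting their values to zero turns any maximizer into an optimal solution of the matching system at time $t$.

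The coordinates used in the two preceding proofs belong to edges with both ends present. Hence, for $H$ large enough, those forced to be $1$ now exceed $1/2$, and those forced to be $0$ are below $1/2$. Both proofs need only these inequalities. □

**Examples with few distinct weights**

We use the nested flow reversals of Zadeh [16], modified so that one new cost produces $m$ alternating passes.

PROOF OF THE LOWER BOUND IN THEOREM 8: Let $N_0$ consist of one arc $e$ of capacity $1$ and cost $0$, from the source to the sink. We construct networks $N_j$ with the following property.

(∗) For each integer $\tau\in[0,m^j]$ there is a flow of value $\tau$ in $N_j$. Every such flow of minimum cost carries $\tau\bmod2$ on $e$.

Let $a$ and $b$ be the source and the sink of $N_{j-1}$, and put $F=m^{j-1}$. Add two directed paths

$$\alpha_0\to\cdots\to\alpha_{m-1},\qquad \beta_{m-1}\to\cdots\to\beta_0,$$

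whose arcs have capacity $mF$ and cost $L_j>0$. Add arcs $(\alpha_i,a)$ and $(b,\beta_i)$ for even $i$, and arcs $(\alpha_i,b)$ and $(a,\beta_i)$ for odd $i$. These connecting arcs have capacity $F$ and cost $0$. The new source and sink are $\alpha_0$ and $\beta_0$.

The flow polytopes for the integers $\tau\in[0,mF]$ have finitely many vertices in all. So, for $L_j$ large enough, a minimum-cost flow first minimizes the total flow on the two new paths, and then minimizes the remaining cost.

Let $f_i,g_i\in[0,F]$ be the flows on the connecting arcs at $\alpha_i$ and $\beta_i$. The total flow on the new paths is $\sum_i i(f_i+g_i)$, where $\sum_if_i=\sum_ig_i=\tau$. It is minimized only by filling the connecting arcs in order of their indices.

Write $\tau=iF+\psi$ with $0\le i<m$ and $0\le\psi\le F$. This filling requires $N_{j-1}$ to carry from $a$ to $b$ the amount $\psi$ if $i$ is even, and $F-\psi$ if $i$ is odd. That amount is feasible. It has the parity of $\tau$, since $F$ is odd. This proves (∗) by induction.

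Take $N_{d-1}$, and append to its sink an arc of cost $L_{d-1}$ and capacity $m^{d-1}$, ending at a new sink $\omega$. We now split nodes. Each node $y$ gives nodes $y^-\in U_1$ and $y^+\in U_2$, joined by an edge of weight $C$. Each arc $(y,y')$ gives an edge $y^+y'^-$, bounded by the capacity of the arc, whose weight is $C$ minus the cost of the arc.

Let $M$ be the sum of all arc capacities. Give $\alpha_0^+$ capacity $M+\tau$, where $\alpha_0$ is the source. Give $\omega^-$ capacity $M+m^{d-1}$, and give every other node capacity $M$. The constraints at $U_1$ and the edge bounds are laminar, and define a fixed $\rho$. The constraints at $U_2$ define $\sigma_\tau$. This is an integral system on $K=\{0,\dots,m^{d-1}\}$. It has $(6m-2)(d-1)+5$ elements and at most $d$ distinct weights.

A flow of value $\tau$ yields a feasible vector that saturates $U_2$. Hence, for $C$ large enough, every optimal solution saturates $U_2$ and has minimum cost subject to this.

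The vectors that saturate $U_2$ correspond to the arc flows whose net outflow is at least $\tau$ at the source and at least $0$ at every other node except $\omega$. Such a flow decomposes into cycles and paths ending at $\omega$. Each of these paths has positive cost, so at minimum cost all the outflow inequalities are equalities. By (∗), the coordinate of $e$ equals $\tau\bmod 2$. It therefore has $(m^{d-1}+1)/2$ peaks. □

### 4.3 The matching upper bound

Let $\Lambda(w)$ be the set of numbers $\xi_\ell$ with $\ell\ge0$ obtained from

$$\xi_0=0,\qquad \xi_i=w(v_i)-\xi_{i-1}\ge0\quad(i=1,\dots,\ell),$$

where $v_1,\dots,v_\ell$ are distinct elements of $V$.

**Theorem 10** *Every system has a monotone representation of order $|\Lambda(w)|-1$ in which*

$$|J(v)|\le\bigl\lceil\,|\Lambda(w)\cap(0,w(v)]|/2\,\bigr\rceil\qquad(v\in V).$$

*Moreover, for $\tau<\tau'$, each coordinate of each of its paths changes between $\tau$ and $\tau'$ by at most*

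$$\rho_\tau(V)-\rho_{\tau'}(V)+\sigma_{\tau'}(V)-\sigma_\tau(V).\tag{5}$$

*If the system is integral, the paths can be chosen integral.*

Since $\Lambda(w)\subseteq R(D)$, this implies Theorem 6(a).

It also implies the upper bound in Theorem 8. Each member of $\Lambda(w)$ equals $w(A)-w(B)$ for disjoint sets $A,B$ with $|A|-|B|\in\{0,1\}$. There are at most $3^n$ such pairs. Each such number is also a combination of the $d$ weights with integer coefficients in $[-n,n]$ that sum to $0$ or $1$. There are at most $2(2n+1)^{d-1}$ such combinations.

To prove Theorem 10, we construct a nondecreasing sequence of optimal splittings $p$. We then choose optimal solutions so that $x(v)$ changes direction only when its own coordinate $p(v)$ changes, however often the other coordinates change.

**Optimal splittings**

**Lemma 11** *Every pair $\Pi$ has a least optimal splitting $p(\Pi)$. If $\Pi\preceq\Pi'$, then $p(\Pi)\le p(\Pi')$. All coordinates of $p(\Pi)$ and $w-p(\Pi)$ belong to $\Lambda(w)$.*

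PROOF: The first two claims follow the argument of Topkis [15]. By (3), the function $g(p)=\hat\rho(p)+\hat\sigma(q)$ is continuous and submodular on the box of splittings. Its minimizers form a compact lattice, which has a least element.

Let $g'$ be the corresponding function for $\Pi'$. By (3), $g-g'$ is nondecreasing. For $p=p(\Pi)$ and $p'=p(\Pi')$ we obtain

$$g(p)-g(p\wedge p')\ge g'(p)-g'(p\wedge p')\ge g'(p\vee p')-g'(p')\ge0.$$

Hence $p\wedge p'$ minimizes $g$, and $p\le p'$.

For the last claim, form a bipartite multigraph whose two sides are the values of $p$ and the values of $q$. Each $v\in V$ is an edge joining $p(v)$ to $q(v)$. Suppose that a component with edge set $S$ has no node of value $0$. Then $S$ is a union of positive levels of $p$, and also of $q$. So $g(p+\varepsilon\chi_S)$ is defined and affine for small $|\varepsilon|$. It is constant by optimality, which contradicts the minimality of $p$.

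Every node is therefore joined by a path to a node of value $0$. The values at the two ends of an edge $v$ add up to $w(v)$, so all values lie in $\Lambda(w)$. □

We call $\Pi\preceq\Pi'$ a *unit step* if both pairs are integral and

$$\rho(V)-\rho'(V)+\sigma'(V)-\sigma(V)=1.$$

Only one of the two functions changes in a unit step.

**Lemma 12** *Let $\Pi\preceq\Pi'$ be a unit step.*

1. *Every optimal splitting for $(\Pi+\Pi')/2$ is optimal for both $\Pi$ and $\Pi'$.*
2. *Let $x$ and $x'$ be integral optimal solutions for $\Pi$ and $\Pi'$. Then $\Pi'$ has an integral optimal solution $x''$ between $x$ and $x'$ with $\|x''-x\|_\infty\le1$.*

PROOF: In some order, the two pairs consist of $f_0,g$ and of $f_1,g$, where $f_0\to f_1$ and $f_0-f_1$ takes values in $\{0,1\}$. Add a new element $e$, and for $X\subseteq V$ define

$$\tilde f(X)=f_0(X),\qquad\tilde f(X\cup\{e\})=f_1(X)+1,$$
$$\tilde g(X)=g(X),\qquad\tilde g(X\cup\{e\})=g(X)+1.$$

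These are rank functions, so $Q=\mathbf P_+(\tilde f)\cap\mathbf P_+(\tilde g)$ is an integral polytope. Call the coordinate $\eta\in[0,1]$ of $e$ the *height*. The section of $Q$ at height $\eta$ is

$$\mathbf P_+((1-\eta)f_0+\eta f_1)\cap\mathbf P_+(g).$$

Let $\phi(\eta)$ be the maximum weight on this section. Every vertex of $Q$ has height $0$ or $1$, and hence

$$w\cdot y\le(1-\eta)\phi(0)+\eta\phi(1)\qquad((y,\eta)\in Q).\tag{6}$$

The dual objective for $(\Pi+\Pi')/2$ is the average of the dual objectives for the two pairs. These are bounded below by $\phi(0)$ and $\phi(1)$. By (6), the minimum of their average is at most $(\phi(0)+\phi(1))/2$. This proves part 1.

For part 2, let $\tilde x,\tilde x'\in Q$ be the lifts of $x,x'$ to their respective heights. Both lie on the face where (6) is an equality. Intersect this face with the box having opposite corners $\tilde x$ and $\tilde x+\operatorname{sign}(\tilde x'-\tilde x)$. The result is an integral polytope by Theorem 3. It contains $\tilde x+\varepsilon(\tilde x'-\tilde x)$ for small $\varepsilon>0$. So it has a vertex at the height of $\tilde x'$, and this vertex gives $x''$. □

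**Guides**

Let $\Pi=(\rho,\sigma)$ be an integral pair, and let $p$ be a splitting. A nonnegative integral vector $z$ is a *guide* for $(\Pi,p)$ if

- on each level of $p$, it is a subbase of the level minor of $\rho$;
- on each positive level of $q$, it is spanning for the level minor of $\sigma$.

If $p$ is optimal, then every integral optimal solution is a guide. If $\Pi\preceq\Pi'$, then a guide for $(\Pi',p)$ is also a guide for $(\Pi,p)$. Guides can thus be carried backward in time. The next lemma shows that, when the splitting changes, the guide needs to change only in the same coordinates.

**Lemma 13** *Let $p\le p'$ be optimal splittings for an integral pair $\Pi$, and let $z'$ be a guide for $(\Pi,p')$. Then $(\Pi,p)$ has a guide $z$ with $z(v)=z'(v)$ whenever $p(v)=p'(v)$.*

PROOF: Take an integral optimal solution $y$ for $\Pi$, and put $S=\{v:p(v)<p'(v)\}$. Let $z$ agree with $y$ on $S$ and with $z'$ elsewhere. For a set $X$ write $X_1=X\cap S$ and $X_2=X\setminus S$.

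Let $X\subseteq\{p=\theta\}$, and put $A=\{p>\theta\}$ and $A'=\{p'>\theta\}$. Then $X_2\subseteq\{p'=\theta\}$ and $A'\supseteq A\cup X_1$. Hence

$$z(X)\le\rho(X_1\mid A)+\rho(X_2\mid A')\le\rho(X_1\mid A)+\rho(X_2\mid A\cup X_1)=\rho(X\mid A).$$

Next let $X\subseteq\{q=\theta\}$ with $\theta>0$, and put $B=\{q\ge\theta\}$ and $B'=\{q'\ge\theta\}$. Then $X_2\subseteq\{q'=\theta\}$ and $B'\setminus X_2\subseteq B\setminus X$. Hence

$$\begin{aligned}z(X)&\ge\sigma(X_1\mid B\setminus X_1)+\sigma(X_2\mid B'\setminus X_2)\\&\ge\sigma(X_1\mid B\setminus X_1)+\sigma(X_2\mid B\setminus X)=\sigma(X\mid B\setminus X).\end{aligned}$$

These are the two conditions for a guide. □

Going forward in time, optimality can be maintained by moving toward the guide.

**Lemma 14** *Let $\Pi\preceq\Pi'$ be integral pairs. Let $x$ be an integral optimal solution and $p$ an optimal splitting for $\Pi$. If $z$ is a guide for $(\Pi',p)$, then $\Pi'$ has an integral optimal solution between $x$ and $z$.*

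PROOF: Consider pairs of integral vectors $r,s$, both between $x$ and $z$, such that

$$r\in\mathbf F(\rho',p),\qquad s\in\mathbf F(\sigma',q),\qquad r\le s.\tag{7}$$

We first construct one such pair. On a positive level of $p$, the vector $x\wedge z$ is a subbase and $x$ is spanning for the minor of $\rho'$. By Lemma 1(1) we can take for $r$ a base between them. On the zero level take $r=x\wedge z$.

Similarly, on a positive level of $q$, the vector $x$ is a subbase and $x\vee z$ is spanning for the minor of $\sigma'$. Take for $s$ a base between them. On the zero level take $s=x$. Then $r\le x\le s$, so (7) holds.

Among all such pairs, choose one minimizing $\|r-z\|_1+\|s-z\|_1$. Suppose that $r(v)<s(v)$ for some $v$. Both numbers lie between $x(v)$ and $z(v)$, so there are two cases.

*Case $z(v)\ge s(v)$.* Apply Lemma 1(2) on the level of $p$ containing $v$. It replaces $r$ by $r+\chi_v$, or by $r+\chi_v-\chi_u$ with $r(u)>z(u)$. On a positive level only the second alternative is possible, and it gives a base again.

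*Case $z(v)\le r(v)$.* If $q(v)=0$, replace $s$ by $s-\chi_v$. Otherwise apply Lemma 1(3) on the level of $q$ containing $v$. It replaces $s$ by $s-\chi_v+\chi_u$ with $s(u)<z(u)$.

In each case (7) is preserved, and every changed coordinate moves one unit toward $z$. This contradicts the choice of the pair. Hence $r=s$, and this vector is optimal for $\Pi'$ by Theorem 3. □

**Construction of the representation**

We use one path on each side for every positive value that a splitting can take. This resembles the unfolding of weighted matchings in [11].

PROOF OF THEOREM 10: Suppose first that $K$ is finite and the system is integral.

*Step 1: the splittings.* Prepend the pair $(\rho_{\min K},0)$ and append the pair $(0,\sigma_{\max K})$. By Lemma 2, after identifying equal pairs, we can refine the sequence into unit steps $\Pi_0\preceq\cdots\preceq\Pi_T$. Put

$$p_0=0,\qquad p_t=p\bigl((\Pi_{t-1}+\Pi_t)/2\bigr)\quad(1\le t\le T),\qquad p_{T+1}=w.$$

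By Lemma 11, $p_0\le\cdots\le p_{T+1}$, and all coordinates of $p_t$ and $q_t$ lie in $\Lambda(w)$. For $0\le t\le T$, both $p_t$ and $p_{t+1}$ are optimal for $\Pi_t$. This follows from Lemma 12(1), together with $\sigma_0=0$ and $\rho_T=0$.

*Step 2: the optimal solutions.* We construct guides $z_t$ for $(\Pi_t,p_t)$ in the order $t=T,\dots,1$. Start with the optimal solution $z_T=0$. The vector $z_{t+1}$ is also a guide for $(\Pi_t,p_{t+1})$, so Lemma 13 gives a guide $z_t$ with

$$p_t(v)=p_{t+1}(v)\ \Longrightarrow\ z_t(v)=z_{t+1}(v).\tag{8}$$

Now start from $x_0=0$ and go forward. Since $p_t$ is optimal for $\Pi_{t-1}$, Lemmas 14 and 12(2) give an integral optimal solution $x_t$ for $\Pi_t$. It lies between $x_{t-1}$ and $z_t$, and $\|x_t-x_{t-1}\|_\infty\le1$. Note that $x_T=0$.

Fix $v$, and call $t\in\{0,\dots,T\}$ a *jump* of $v$ if $p_t(v)<p_{t+1}(v)$. Let the jumps be $t_1<\cdots<t_k$, and put $t_0=0$ and $t_{k+1}=T$. Then

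$$1\le k\le|\Lambda(w)\cap(0,w(v)]|.$$

By (8), $z_t(v)$ is constant for $t_a<t\le t_{a+1}$. Therefore

$$x_t(v)\text{ is monotone on }[t_a,t_{a+1}]\qquad(a=0,\dots,k).\tag{9}$$

*Step 3: the paths.* Fix $\theta\in\Lambda(w)\setminus\{0\}$. The sets $A_t=\{p_t\ge\theta\}$ increase from $\emptyset$ to $\{w\ge\theta\}$. The sets $B_t=\{q_t\ge\theta\}$ decrease from $\{w\ge\theta\}$ to $\emptyset$. For $0\le\ell\le T$ define

$$\begin{aligned}r^\theta_t(v)&=\min\{x_i(v):\ell\le i\le\max\{\ell,t\}\}&&(v\in A_{\ell+1}\setminus A_\ell),\\ s^\theta_t(v)&=\min\{x_i(v):\min\{\ell,t\}\le i\le\ell\}&&(v\in B_\ell\setminus B_{\ell+1}).\end{aligned}$$

Set both to $0$ if $w(v)<\theta$. Then $r^\theta_t$ is nonincreasing and $s^\theta_t$ is nondecreasing. Their coordinates are integers and change by at most $1$ in each unit step, which gives the bound (5).

We show that $r^\theta_t\in\mathbf P_+(\rho_t)$. Let $X\subseteq V$. On $A_t$ we have $r^\theta_t\le x_t$, so

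$$r^\theta_t(X\cap A_t)\le\rho_t(X\cap A_t).$$

For $\ell\ge t$ put $Y=X\cap(A_{\ell+1}\setminus A_\ell)$. The set $A_\ell$ is tight for $x_\ell$ in $\rho_\ell$, and $\rho_t\to\rho_\ell$. Hence

$$r^\theta_t(Y)=x_\ell(Y)\le\rho_\ell(Y\mid A_\ell)\le\rho_t(Y\mid A_\ell)\le\rho_t(X\cap A_{\ell+1})-\rho_t(X\cap A_\ell).$$

Adding these inequalities gives $r^\theta_t(X)\le\rho_t(X\cap A_{T+1})\le\rho_t(X)$.

Symmetrically, $s^\theta_t\le x_t$ on $B_{t+1}$. For $\ell\le t$, the set $B_{\ell+1}$ is tight for $x_\ell$ in $\sigma_\ell$, and $\sigma_t\to\sigma_\ell$. Hence

$$s^\theta_t\bigl(X\cap(B_\ell\setminus B_{\ell+1})\bigr)\le\sigma_t(X\cap B_\ell)-\sigma_t(X\cap B_{\ell+1}).$$

Adding these gives $s^\theta_t\in\mathbf P_+(\sigma_t)$.

*Step 4: the sets $J(v)$.* With a jump $\ell$ of $v$ associate the pair $(\theta,\theta')=(p_{\ell+1}(v),q_\ell(v))$. Both entries are positive members of $\Lambda(w)$. By the definitions in Step 3,

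$$\min\{r^\theta_t(v),s^{\theta'}_t(v)\}=\min\{x_i(v): \min\{t,\ell\}\le i\le\max\{t,\ell\}\}\le x_t(v).\tag{10}$$

Put $h_a=x_{t_a}(v)$, so that $h_0=h_{k+1}=0$. Let $J(v)$ consist of the pairs associated with the jumps $t_a$ for which $h_{a-1}<h_a\ge h_{a+1}$. No two such indices are consecutive, so $|J(v)|\le\lceil k/2\rceil$. If there is no such index, then $x_t(v)$ is identically zero, and we use the pair of any one jump.

It remains to attain equality in (10) when $x_t(v)>0$. By (9), an interval $[t_a,t_{a+1}]$ containing $t$ has an endpoint $t_b$ such that $x_i(v)\ge x_t(v)$ for all $i$ between $t$ and $t_b$. Take the maximal run of consecutive indices containing $b$ on which $h\ge x_t(v)$. Let $b^*$ be the first index at which $h$ attains its maximum on this run. The pair of $t_{b^*}$ belongs to $J(v)$. By (9), it gives equality in (10). This proves (1) for finite integral systems.

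*Step 5: general systems.* For fixed finite $K$ and fixed $w$, the systems form a rational polyhedral cone, in which the rational points are dense. Rational systems are covered by scaling. Approximate a real system by rational ones, and pass to a subsequence on which the sets $J(v)$ are constant and the paths converge. The optimal value is continuous in the rank functions, by (3) and Theorem 3. So the limit is a representation with all the required properties.

For arbitrary $K$, put $m=|\Lambda(w)|-1$. Consider the product of the finite set of admissible families $(J(v):v\in V)$ with

$$\prod_{\tau\in K}\mathbf P_+(\rho_\tau)^m\times\mathbf P_+(\sigma_\tau)^m.$$

If the system is integral, keep only the integral points of each factor. This space is compact. For every finite $K'\subseteq K$, the requirements on $K'$ define a nonempty closed subset. These subsets have the finite intersection property, and any common point is the required representation. □

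## 5 Concluding Remarks

For every finite set of positive weights, the set $R(D)$ determines exactly how many monotone paths and how many peaks are needed in parametric polymatroid intersection. Forests and linear systems already attain both bounds. Thus, for a fixed set of weights, neither general polymatroids nor a nonlinear parameter makes the worst case worse.

The upper bound is an existence result, and its guides depend on later members of the system. It does not give an online algorithm. Nor does it give a finite description of the paths, as basis-frames do in the unweighted case. For unrestricted weights, Theorem 8 determines the number of peaks only as $2^{\Theta(n)}$, and we leave the base of the exponential open.
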